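\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\diff}{\mathrm{d}}

\title{Uniform convergence for exceedances of functional data:\\
A short proof and a sharp condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exceedance function of a trajectory records the time spent above each
threshold. The estimation theory of Kundu, Zhou and M\"uller (2025) rests on an
almost sure rate for local linear smoothers that is uniform over time and over
$n$ subjects, each measured $N$ times. We give a short proof of this rate that
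needs no grid on the time domain. One inequality reduces the problem to sums of
consecutive errors, and one exponential moment bound controls these sums. The
original statement needs a correction: it is false for $t_3$ errors with $n=N$,
because of the largest measurement error. Under the original assumptions we
obtain the rate with one additional term, and we determine exactly when the
moment assumption allows this term to be omitted. For kernels that are positive
at zero and $n$ at most polynomial in $N$, our proof yields the original
conclusion in every model in which it is true. For errors with an exponential
moment it does so without any added growth condition. The pointwise rate for
local Fr\'echet regression of exceedances needs no correction, and we prove it
from second moments alone.
\end{abstract}

\section{Introduction}

The length of time for which a process stays above a critical level is a natural
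summary of temperature, pollution and activity records. \citet{chang} studied
such occupation times for data from wearable devices. \citet{kzm}, henceforth
KZM, viewed them as survival functions of the threshold and linked them to
covariates by Fr\'echet regression \citep{petersen}. Their central result,
Theorem~1, concerns local linear reconstructions $\hat Y_i$ of trajectories $Y_i$
from $N$ noisy measurements each, with bandwidth $h$. It asserts that
\begin{equation}\label{claim}
\max_{1\le i\le n}\,\sup_{t\in[0,1]}|\hat Y_i(t)-Y_i(t)|
=O\left(h^2+\sqrt{\frac{\log(nN)}{Nh}}\right)\qquad\text{a.s.}
\end{equation}
when the errors have a moment of order $\alpha>2.5$ and
$Nh^3/\log(nN)\to\infty$. The rates for exceedance functions, quantiles and
densities follow from \eqref{claim} by deterministic inequalities.

Uniform rates for kernel smoothers have a long history. The usual proof truncates
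the data, bounds the discarded part and its mean, applies an exponential
inequality on a fine grid and controls the oscillation between grid points; see
\citet{hansen} and, for functional data, \citet{zhang}, to whom KZM refer for
their moment condition. \citet{vogt} obtained rates that are also uniform over a
growing number of curves. A second approach starts from integration by parts,
which \citet{nadaraya} combined with an exponential bound for the empirical
distribution function. \citet{hardle} and \citet{li} used it to pass to local
increments of weighted empirical processes, which are then again truncated and
discretized. For unweighted local averages with sub-Gaussian errors,
\citet{bettinger} instead condition on the design and count the subsets of the
sample that a window can select. The proofs of KZM are in a supplement that was
not available to us, so our comparison is with these arguments.

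Our proof combines integration by parts with this counting idea and with a
truncated exponential moment bound in the manner of \citet{fuk}. These devices
are known. Used together, they remove the grid and the oscillation bounds, since
an interval can select at most $N^2$ nonempty subsets of $N$ points. Truncating
from one side only also removes the need to recenter. Apart from textbook facts,
the proof uses only the Dvoretzky--Kiefer--Wolfowitz inequality.

The assertion \eqref{claim} cannot be proved exactly as stated, since its
assumptions admit counterexamples. A single error of size $B$ moves a
reconstruction by about $B/(Nh)$, and the largest of $nN$ errors can be too large
for \eqref{claim}. We prove a bound that includes this effect, and show that it
is the only obstruction when $n$ grows at most polynomially in $N$.
Section~\ref{sec:pop} recalls the exceedance framework. The results are stated in
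Section~\ref{sec:est} and discussed in Section~\ref{sec:disc}. All proofs appear
in the Supplement below, where Section~S1 contains the entire proof of the main
theorem.

\section{From trajectories to exceedances}\label{sec:pop}

Let $\T=[0,1]$ and let $\lambda$ be Lebesgue measure. The \emph{exceedance
function} of a trajectory $Y$ and the associated distribution and quantile
functions are
\[
S_Y(u)=\lambda\{t\in\T:Y(t)\ge u\},\qquad F_Y=1-S_Y,\qquad
Q_Y(p)=\inf\{u:F_Y(u)\ge p\},
\]
for $u\in\R$ and $p\in(0,1)$. Thus $Q_Y$ is the quantile function of $Y(U)$ for
$U$ uniform on $\T$. If $F_Y$ has a density $f_Y$, the ratio $f_Y/S_Y$ is the
\emph{force of centrality} of KZM.

Write $\|\cdot\|$ for the norm of $L^2[0,1]$. The Wasserstein distance $d_W$
between two distributions is the $L^2$ distance between their quantile functions.
Among all couplings of two distributions on $\R$ with finite second moments, the
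quantile coupling minimizes the mean squared difference
\citep[Theorem~2.18]{villani}. Comparison with the coupling $(Y(U),\tilde Y(U))$
gives
\begin{equation}\label{contract}
\|Q_Y-Q_{\tilde Y}\|\le\|Y-\tilde Y\|,\qquad Y,\tilde Y\in L^2[0,1].
\end{equation}
This is the classical contraction property of monotone rearrangement; see
\citet{cherno} for its use in statistics. We need it only in
Section~\ref{sec:cond}.

\section{Estimation and convergence}\label{sec:est}

\subsection{Trajectories and exceedance functions}

The observations are
\[
Z_{ij}=Y_i(t_{ij})+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N.
\]
The errors $(\epsilon_{ij})_{i,j\ge1}$ are independent copies of a variable
$\epsilon$ with mean zero and variance $\nu_0^2<\infty$. Trajectories, times and
errors form three independent collections. Limits are taken as $n\to\infty$ along
deterministic sequences $N=N_n\uparrow\infty$ and $h=h_n\in(0,1/2]$, and we write
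$L=\log(nN)$. The estimate $\hat Y_i(t)$ is the intercept $\beta_0$ of the pair
that minimizes
\[
\sum_{j=1}^N\K\Big(\frac{t_{ij}-t}{h}\Big)
\{Z_{ij}-\beta_0-\beta_1(t_{ij}-t)\}^2,
\]
and is set to zero if the minimizer is not unique. The following conditions are
those of KZM, without their requirement that the $Y_i$ be positive.

\begin{assumption}\label{a1}
Almost surely, the $Y_i$ are twice continuously differentiable and
$\Lambda=\sup_i\|Y_i''\|_\infty<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
The $t_{ij}$ are independent with a common distribution $P$ on $\T$, whose density
satisfies $0<\inf_\T f_T\le\sup_\T f_T<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
$\K$ is a symmetric probability density that is Lipschitz on $[-1,1]$ and zero
elsewhere.
\end{assumption}

\begin{assumption}\label{a4}
$\E|\epsilon|^\alpha<\infty$ for some $\alpha>2.5$.
\end{assumption}

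\begin{assumption}\label{a5}
$Nh^3/L\to\infty$.
\end{assumption}

\noindent Denote the reconstruction error and the largest measurement error by
\[
D_n=\max_{i\le n}\sup_{t\in\T}|\hat Y_i(t)-Y_i(t)|,\qquad
M_n=\max_{i\le n,\,j\le N}|\epsilon_{ij}|,
\]
and put
\[
r_n=h^2+\sqrt{L/(Nh)},\qquad \tau_n=Nh\,r_n=Nh^3+\sqrt{NhL}.
\]
Then \eqref{claim} reads $D_n=O(r_n)$ a.s., and $\tau_n$ is the size at which one
error moves a reconstruction by about $r_n$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a5},
\begin{equation}\label{main}
D_n=O\left(h^2+\sqrt{\frac{\log(nN)}{Nh}}+\frac{(nN)^{1/\alpha}}{Nh}\right)
\qquad\text{a.s.}
\end{equation}
Moreover, \eqref{claim} holds in each of the following cases:
\begin{itemize}
\item[(a)] $(nN)^{1/\alpha}=O(\tau_n)$;
\item[(b)] $\log n=O(\log N)$ and $M_n=O(\tau_n)$ a.s.;
\item[(c)] $\E e^{a|\epsilon|}<\infty$ for some $a>0$.
\end{itemize}
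\end{theorem}

Case (c) covers Gaussian and bounded errors for all $n$, $N$ and $h$ permitted by
Assumption~\ref{a5}. For the bandwidth $h=(L/N)^{1/5}$ one has $r_n=2\rho_n$,
where $\rho_n=(L/N)^{2/5}$, and (a) becomes
\[
n=O\big(N^{2\alpha/5-1}(\log N)^{3\alpha/5}\big).
\]
So $\alpha>2.5$ is exactly the condition under which (a) lets $n$ grow like some
positive power of $N$, while $n=N$ requires $\alpha\ge5$. The next result shows
that (a) and the bound on $M_n$ in (b) cannot be weakened.

\begin{prop}\label{prop:nec}
Let Assumptions~\ref{a1}--\ref{a5} hold and let $\K(0)>0$.
\begin{itemize}
\item[(i)] If \eqref{claim} holds, then $M_n=O(\tau_n)$ a.s.
\item[(ii)] If (a) fails, there is a symmetric error distribution with
$\E|\epsilon|^\alpha<\infty$ for which \eqref{claim} fails.
\end{itemize}
\end{prop}

For $\K(0)>0$ and $\log n=O(\log N)$, case (b) therefore contains every model in
which \eqref{claim} is true. For a concrete counterexample to Theorem~1 of KZM,
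take $N=n$, $h=(L/N)^{1/5}$ and Student $t_3$ errors, which satisfy
Assumption~\ref{a4} with $\alpha=2.9$. Their tails are of order $x^{-3}$, so
$\PP(M_n\le n^{3/5})\le\exp(-cn^{1/5})\to0$ for some $c>0$. Since
$\tau_n=2n^{2/5}L^{3/5}=o(n^{3/5})$, part (i) rules out \eqref{claim}.

Now write $S_i,F_i,Q_i$ for the functions of Section~\ref{sec:pop} computed from
$Y_i$, and $\hat S_i,\hat F_i,\hat Q_i$ for those computed from $\hat Y_i$.

\begin{theorem}\label{thm:exc}
Let Assumptions~\ref{a1}--\ref{a5} hold, and suppose that almost surely each $F_i$
has a density $f_i$ bounded by a constant $C_f$. Then the three errors
\begin{equation}\label{three}
\max_{i\le n}\|\hat S_i-S_i\|_\infty,\qquad
\max_{i\le n}\|\hat F_i-F_i\|_\infty,\qquad
\max_{i\le n}\|\hat Q_i-Q_i\|_\infty
\end{equation}
are at most $\max(C_f,1)D_n$ and so obey the bound in \eqref{main}. If
$h=(L/N)^{1/5}$ and one of (a)--(c) holds, they are $O(\rho_n)$ a.s.
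\end{theorem}

The last assertion is the conclusion of Theorem~2 of KZM. In the same cases their
Theorem~3 follows as well: if $|F_i''|\le C_2$ on $[u-\delta,u+\delta]$, then by
Taylor's formula $\{\hat F_i(u+\delta)-\hat F_i(u-\delta)\}/(2\delta)$ is within
$C_fD_n/\delta+C_2\delta/2$ of $f_i(u)$. Although exceedance functions are
bounded, some added condition is needed for them too.

\begin{prop}\label{prop:exc}
Let Assumptions~\ref{a2} and \ref{a3} hold with $\K(0)>0$. Take $Y_i(t)=1+t$,
$t_3$ errors, $N=\lceil\sqrt n\,\rceil$ and $h=(L/N)^{1/5}$. Then
Assumptions~\ref{a1}--\ref{a5} hold and $C_f=1$, but none of the errors in
\eqref{three} is $O_P(\rho_n)$.
\end{prop}

\subsection{Conditional exceedance}\label{sec:cond}

Suppose each subject has a scalar covariate $X_i$, and fix a covariate level $x$.
We use part of Assumption~6 of KZM, and make explicit that the covariates, like
the trajectories, are independent of the measurement process.

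\begin{assumption}\label{a6}
The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, independent of the times
and errors. Almost surely $Q_Y\in\mathcal Q$, where $\mathcal Q$ is a closed,
convex and bounded set of quantile functions in $L^2[0,1]$. In a neighborhood of
$x$, the density $f_X$ is positive and continuous, and
$m(\cdot)=\E(Q_Y\mid X=\cdot)$ is twice continuously differentiable as a map into
$L^2[0,1]$.
\end{assumption}

Let $\Pi$ be the metric projection onto $\mathcal Q$. Since
$\E(\|Q_Y-q\|^2\mid X=x)-\|m(x)-q\|^2$ does not depend on $q$, the conditional
Fr\'echet mean $f_\oplus(x)$ is the distribution with quantile function
$\Pi m(x)$. Its local estimator $\hat f_{\oplus,L}(x)$ has quantile function
$\Pi(\sum_iW_i\hat Q_i)$, where the $W_i$ are the local linear weights at $x$ for
the design $X_1,\dots,X_n$, kernel $\K$ and bandwidth $b$.

\begin{theorem}\label{thm:cond}
Under Assumptions~\ref{a1}--\ref{a3}, \ref{a5} and \ref{a6}, if $b\to0$ and
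$nb\to\infty$, then
\[
d_W\big(\hat f_{\oplus,L}(x),f_\oplus(x)\big)
=O_P\big(h^2+(Nh)^{-1/2}+b^2+(nb)^{-1/2}\big).
\]
For $h=(L/N)^{1/5}$ this is $O_P(\rho_n+b^2+(nb)^{-1/2})$, and hence
$O_P(\rho_n+n^{-2/5})$ if $b\asymp n^{-1/5}$.
\end{theorem}

This gives Theorem~4 of KZM in full, without Assumption~\ref{a4}, the bound $C_f$
or any of (a)--(c). The estimator averages over subjects, so the worst
reconstruction does not have to be controlled.

\section{Discussion}\label{sec:disc}

Given the observation times, the noise in a local linear smoother is controlled by
at most $nN^2$ sums of consecutive errors. Their Gaussian fluctuations produce the
second term of \eqref{main}, and the largest summand produces the third. The
argument relies on the errors being independent of each other and of the times.
This is part of the model of KZM, whereas several of the longer proofs cited in
the Introduction allow dependence.

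Some questions remain. When $n$ grows faster than every power of $N$ and the
errors have no exponential moment, \eqref{main} and Proposition~\ref{prop:nec}
still apply, but we have not characterized the error distributions for which
\eqref{claim} holds. We also make no claim about the results of KZM on global
Fr\'echet regression or on uniformity in the covariate.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplement}\end{center}

\noindent Throughout, $n$ is sufficiently large, and $c,C$ are positive nonrandom
constants that do not depend on $n,i,j,t$ and may change from line to line.

\section{Proof of Theorem~\ref{thm:main}}

For a finite signed measure $\mu$ on $\R$, let $|\mu|_h$ be the supremum of
$|\mu(I)|$ over closed intervals $I$ of length at most $2h$. If $\varphi$ is
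Lipschitz on $[-1,1]$ and zero elsewhere, then
$\varphi=\varphi(-1)\mathbf 1_{[-1,1]}
+\int_{-1}^1\varphi'(y)\mathbf 1_{[y,1]}\,\diff y$.
By Fubini's theorem,
\begin{equation}\label{parts}
\sup_t\Big|\int\varphi\Big(\frac{s-t}{h}\Big)\mu(\diff s)\Big|
\le\big(|\varphi(-1)|+2\|\varphi'\|_\infty\big)\,|\mu|_h .
\end{equation}
We apply this once to the design and once to the errors.

\medskip\noindent\emph{Step 1: The design.}
Let $P_i$ be the empirical distribution of $t_{i1},\dots,t_{iN}$, and let
$\Omega_n$ be the event that $\max_{i\le n}|P_i-P|_h\le2\sqrt{2L/N}$. The
Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} states that the
distribution functions of $P_i$ and $P$ differ somewhere by more than $y$ with
probability at most $2e^{-2Ny^2}$. Hence $\PP(\Omega_n^c)\le2n(nN)^{-4}$, and
almost surely $\Omega_n$ occurs for all large $n$.

By Assumption~\ref{a5}, $\sqrt{L/N}=o(h)$. So on $\Omega_n$ an interval of length
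at most $2h$ contains at most $\kappa Nh$ times of any one subject, where
$\kappa=2\sup f_T+1$. Put $v(z)=(1,z)^\top$ and $z_{ij}=(t_{ij}-t)/h$. On
$\Omega_n$, inequality \eqref{parts} with $\mu=P_i-P$ gives, uniformly in $i$ and
$t$,
\[
G_i(t):=\frac1{Nh}\sum_j\K(z_{ij})v(z_{ij})v(z_{ij})^\top
=\int\K(z)v(z)v(z)^\top f_T(t+hz)\,\diff z+o(1),
\]
where $f_T=0$ outside $\T$. Since $h\le1/2$, the factor $f_T(t+hz)$ is at least
$\inf_\T f_T$ on all of $[0,1]$ or on all of $[-1,0]$. The integral of
$\K vv^\top$ over either interval is positive definite, because $\K$ has mass
$1/2$ there and a nonzero affine function has at most one zero. Thus on $\Omega_n$
the eigenvalues of all $G_i(t)$ lie in $[c,C]$.

\medskip\noindent\emph{Step 2: Reduction to sums of errors.}
On $\Omega_n$ the normal equations give $\hat Y_i(t)=\sum_jw_{ij}(t)Z_{ij}$, where
\begin{equation}\label{weights}
w_{ij}(t)=\frac{\K(z_{ij})}{Nh}\,(1,0)\,G_i(t)^{-1}v(z_{ij}).
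\end{equation}
These weights vanish for $|t_{ij}-t|>h$. By the definition of $G_i(t)$ and the
eigenvalue bounds,
\begin{equation}\label{wprop}
\sum_jw_{ij}(t)v(z_{ij})^\top=(1,0),\qquad
\sum_j|w_{ij}(t)|\le C,\qquad |w_{ij}(t)|\le\frac C{Nh}.
\end{equation}
They therefore reproduce the tangent line of $Y_i$ at $t$, and Taylor's formula
yields
\begin{equation}\label{bias}
\Big|\hat Y_i(t)-Y_i(t)-\sum_jw_{ij}(t)\epsilon_{ij}\Big|\le C\Lambda h^2 .
\end{equation}
Apply \eqref{parts} to $\mu_i=\sum_j\epsilon_{ij}\delta_{t_{ij}}$, with
$\varphi(z)=\K(z)$ and $\varphi(z)=z\K(z)$. On $\Omega_n$ we obtain
\begin{equation}\label{reduce}
D_n\le C\Lambda h^2+\frac C{Nh}\max_{i\le n}|\mu_i|_h .
\end{equation}

\medskip\noindent\emph{Step 3: The sums.}
For a deterministic sequence $B=B_n>0$, put $\xi=\min(\epsilon,B)$,
$A=\E(1+|\epsilon|)^\alpha$ and
\[
\theta=\min\Big\{\sqrt{\frac L{Nh}},\ (\alpha-2)\frac{\log(1+B)}B\Big\}.
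\]
Concavity of $\log(1+y)$ on $[0,B]$ gives
$e^{\theta\xi_+}\le(1+|\epsilon|)^{\alpha-2}$, where $\xi_+=\max(\xi,0)$. Since
$\E\xi\le0$, $|\xi|\le|\epsilon|$ and $e^y\le1+y+y^2e^{y_+}$ for all real $y$,
\begin{equation}\label{mgf}
\E e^{\theta\xi}\le1+\theta^2\,\E\big(\xi^2e^{\theta\xi_+}\big)\le e^{A\theta^2}.
\end{equation}

Condition on the times, and suppose $\Omega_n$ occurs. Each $\mu_i(I)$ entering
\eqref{reduce} is a sum of at most $\kappa Nh$ errors that are consecutive in the
time order of subject $i$. There are at most $nN^2$ such blocks, and the errors
are still independent copies of $\epsilon$. By \eqref{mgf}, Markov's inequality
and $Nh\theta^2\le L$, the sum of the variables $\min(\epsilon_{ij},B)$ over one
block exceeds $(A\kappa+4)L/\theta$ with probability at most
\[
\exp\{A\kappa Nh\theta^2-(A\kappa+4)L\}\le(nN)^{-4}.
\]
The same holds for $-\epsilon_{ij}$, and truncation changes nothing when
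$M_n\le B$. As $2nN^2(nN)^{-4}$ is summable, the Borel--Cantelli lemma and
\eqref{reduce} show that almost surely, for all large $n$ with $M_n\le B$,
\begin{equation}\label{final}
D_n\le C\Lambda h^2+\frac{CL}{Nh\,\theta}
\le C\Lambda h^2+C\sqrt{\frac L{Nh}}+C\,\frac B{Nh}\cdot\frac L{\log(1+B)} .
\end{equation}

\medskip\noindent\emph{Step 4: The choice of $B$.}
List the errors in one sequence $\epsilon_{(1)},\epsilon_{(2)},\dots$ so that the
nested index sets $\{i\le n,\ j\le N_n\}$ are initial segments. Since
$\sum_k\PP(|\epsilon|^\alpha>k)<\infty$, almost surely
$|\epsilon_{(k)}|\le k^{1/\alpha}$ for all but finitely many $k$. Hence
$M_n\le(nN)^{1/\alpha}$ eventually. For $B=(nN)^{1/\alpha}$ the last fraction in
\eqref{final} is at most $\alpha$, which proves \eqref{main} and case (a).

In case (b), use \eqref{final} with $B=k\tau_n$ for each positive integer $k$.
Almost surely $M_n\le k\tau_n$ eventually for some $k$. The last fraction is
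bounded, because $L=O(\log N)$ and $\tau_n\ge\sqrt{Nh}\ge N^{1/3}$ by
Assumption~\ref{a5}.

In case (c), omit the truncation and take $\theta=\sqrt{L/(Nh)}$, which tends to
zero. Then \eqref{mgf} holds for $\xi=\pm\epsilon$ with
$A=\E(\epsilon^2e^{a|\epsilon|/2})$, and the first inequality in \eqref{final}
gives \eqref{claim}. \qed

\section{Proofs of Theorems~\ref{thm:exc} and \ref{thm:cond}}

\begin{proof}[Proof of Theorem~\ref{thm:exc}]
From $Y_i-D_n\le\hat Y_i\le Y_i+D_n$ we get
$F_i(u-D_n)\le\hat F_i(u)\le F_i(u+D_n)$ for all $u$. Hence
$|\hat S_i-S_i|=|\hat F_i-F_i|\le C_fD_n$. Taking generalized inverses gives
$|\hat Q_i-Q_i|\le D_n$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
With $z_i=(X_i-x)/b$, the weights are
\[
W_i=\frac{\K(z_i)}{nb}\,(1,0)\,H^{-1}v(z_i),\qquad
H=\frac1{nb}\sum_i\K(z_i)v(z_i)v(z_i)^\top .
\]
The mean of $H$ tends to the positive definite matrix $f_X(x)\int\K vv^\top$, and
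its entries have variance $O(1/(nb))$. So, on an event determined by the
covariates whose probability tends to one, the $W_i$ satisfy \eqref{wprop} with
$nb$ in place of $Nh$. We work on the intersection of this event with $\Omega_n$,
noting that Steps~1 and~2 did not use Assumption~\ref{a4}. As $\Pi$ is
nonexpansive, the distance in the theorem is at most
\[
\Big\|\sum_iW_i\{m(X_i)-m(x)\}\Big\|
+\Big\|\sum_iW_i\{Q_i-m(X_i)\}\Big\|
+\sum_i|W_i|\,\|\hat Q_i-Q_i\| .
\]
The first term is $O(b^2)$ by Taylor's formula. Given the covariates, the
$Q_i-m(X_i)$ are independent, centered and bounded in norm, so the second term has
conditional second moment at most $C\sum_iW_i^2\le C/(nb)$. By \eqref{contract}
and \eqref{bias}, the third term is at most
\[
C\Lambda h^2+\sum_i|W_i|\,\Big\|\sum_jw_{ij}\epsilon_{ij}\Big\| .
\]
Given the covariates and times, each norm here has second moment
$\nu_0^2\int_0^1\sum_jw_{ij}(t)^2\,\diff t\le C/(Nh)$ by \eqref{wprop}. The sum
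therefore has conditional mean at most $C(Nh)^{-1/2}$, and Markov's inequality
gives the stated rate. For $h=(L/N)^{1/5}$ we have $(Nh)^{-1/2}\le h^2=\rho_n$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:nec} and \ref{prop:exc}}

On $\Omega_n$ the entries of $G_i(t)^{-1}$ are bounded and its upper left entry is
bounded away from zero. If $\K(0)>0$, it follows from \eqref{weights} that for some
constant $\gamma\in(0,1)$,
\begin{equation}\label{lower}
w_{ij}(t)\ge\frac\gamma{Nh}\qquad
\text{on $\Omega_n$, for all $t\in\T$ with $|t-t_{ij}|\le\gamma h$.}
\end{equation}
Both proofs combine this bound with the classical device of symmetrization.

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
(i) We may generate the errors from two independent copies $(\epsilon^0_{ij})$ and
$(\epsilon^1_{ij})$ of the error array, by tossing an independent fair coin for
each $(i,j)$ to decide which copy is used. Let $M_n^0$ be the analogue of $M_n$
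for the first copy. If $M_n/\tau_n$ is unbounded with positive probability, so is
$M_n^0/\tau_n$. Fix a realization of the trajectories, the times and the first
copy for which $\Omega_n$ occurs eventually and $M^0_n/\tau_n\to\infty$ along a
subsequence.

For $n$ in this subsequence, choose $i\le n$ and $j\le N$ with
$|\epsilon^0_{ij}|=M_n^0$. By Chebyshev's inequality, $|\epsilon^1_{ij}|\le2\nu_0$
with probability at least $3/4$. In that case, by \eqref{lower}, turning over the
coin at $(i,j)$ changes $\hat Y_i(t_{ij})$ by at least
$\gamma(M_n^0-2\nu_0)/(Nh)$. One of the two equally likely values is at least half
this far from $Y_i(t_{ij})$. Hence
\[
\frac{D_n}{r_n}\ge\frac{\gamma(M_n^0-2\nu_0)}{2\tau_n}
\]
with conditional probability at least $3/8$. By the reverse Fatou lemma, this
happens infinitely often along the subsequence with conditional probability at
least $3/8$. The right side tends to infinity, as $\tau_n\to\infty$. So $D_n/r_n$
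is unbounded with positive probability, and \eqref{claim} fails.

(ii) Choose $n_1<n_2<\cdots$ such that $\ell_k=n_kN_{n_k}$ satisfies
$\ell_k\ge k2^k$ and $\ell_k^{1/\alpha}\ge k^3\tau_{n_k}$. For each $k$ place mass
$k/(2\ell_k)$ at each of the two points $\pm\ell_k^{1/\alpha}/k^2$, and place the
remaining mass at zero. This distribution has
$\E|\epsilon|^\alpha=\sum_kk^{1-2\alpha}<\infty$, while
\[
\PP(M_{n_k}<k\tau_{n_k})\le(1-k/\ell_k)^{\ell_k}\le e^{-k}.
\]
Thus $M_n/\tau_n$ is almost surely unbounded, and (i) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exc}]
The assumptions hold with $\Lambda=0$, $\alpha=2.9$ and $Nh^3/L=(N/L)^{2/5}$, and
$F_i$ is the uniform distribution function on $[1,2]$. Since $nN\sim N^3$, we have
$\PP(M_n<N^{9/10})\le\exp(-cN^{3/10})\to0$. Suppose that $\Omega_n$ occurs and
$M_n=|\epsilon_{ij}|\ge N^{9/10}$. Condition on the times, the absolute values of
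all errors and all signs except that of $\epsilon_{ij}$.

The two signs are equally likely. By \eqref{lower}, the corresponding versions of
$\hat Y_i$ differ by at least $2\gamma N^{9/10}/(Nh)$ throughout an interval of
length $\gamma h$. This difference tends to infinity, so it eventually exceeds
$6$. One of the two versions then has $|\hat Y_i|>3$ on a set of measure at least
$\gamma h/2$. For that version, $\hat S_i$ differs from $S_i$ by at least
$\gamma h/4$ at $u=3$ or at $u=-3$. Also $|\hat Q_i(p)|\ge3$ for some $p$, whereas
$1\le Q_i\le2$. With probability at least $1/2-o(1)$, all three errors in
\eqref{three} are therefore at least $\gamma h/4$. The claim follows since
$\rho_n=h^2=o(h)$.
\end{proof}

\end{document}
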